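\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{\bf Truncation Is Nearly Minimax for Every Class\\ of Losses without Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study risk minimization when the losses are only known to satisfy moment conditions, such as a bounded $p$-th moment with $p\in(1,2)$. Fang, Li and Samorodnitsky compared averages of truncated losses with non-linear robust risk estimates and found numerical evidence against truncation. We bound how much truncation can lose against \emph{any} method. For every class of losses and every strictly feasible system of moment bounds, there is a fixed modification of the losses, built by clipping, whose sample means estimate all risks with the minimax error up to a factor $O(\log n\,\log(Mn))$. Here $M$ is the size of the sample space or a bound on the densities. In $L_1$ regression and weighted classification, ordinary empirical risk minimization on the modified losses attains the minimax excess risk up to the same factor. We also identify the minimax rate, to this accuracy, with entropy numbers of the class. The dependence on $\log M$ is optimal up to powers of $\log n$. When the design is known the factor is $\log n$. This is sharp, and the orders of the pairwise distances in the class cannot determine the minimax rate more precisely.
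\end{abstract}

\section{Introduction}

Very heavy tails appear as soon as observations are weighted by costs, financial returns or inverse sampling probabilities. The resulting losses often have infinite variance, and their sample means are unreliable.

Let $X_1,\dots,X_n$ be independent copies of $X\in\X$, and let $\F$ be a class of losses with risks $m_f=\E f(X)$ and $m^*=\inf_f m_f$. If $\hat f$ minimizes risk estimates $\hat\mu_f$, then
\[
m_{\hat f}-m^*\le 2\sup_{f\in\F}|\hat\mu_f-m_f| .
\]
We call this supremum the \emph{error} of the estimator. \citet{FLS} study the problem under the condition
\begin{equation}\label{eq:moment}
\sup_{f\in\F}\E|f(X)|^p\le v,\qquad 1<p<2 .
\end{equation}
They distinguish methods that average a truncated loss from methods that use a non-linear risk estimate, such as that of \citet{Cat}. They prove upper bounds for the second kind, and their experiments favor it. Two questions remain. What is the best possible error for a given class? Is anything beyond truncation needed to reach it?

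We answer both questions for every class, up to factors that are logarithmic in the sample size and in the size of the sample space. A \emph{truncation estimator} is an estimator of the form
\[
\hat\mu_f=\frac1n\sum_{i=1}^n\psi_f(X_i),
\]
where the functions $\psi_f$ are fixed before the data are seen. They may depend on the class, the model, $n$ and the confidence level. In our upper bounds, $\psi_f$ is a weighted sum of clipped differences of losses. Our lower bounds hold for arbitrary $\psi_f$.

\medskip
\noindent\textbf{Generic Example}.
Suppose that each $X_i$ comes with a label $Y_i\in\{\pm1\}$, whose conditional law is arbitrary, and that the loss is $Yf(X)$. We call this the \emph{signed problem}. It contains classification with a heavy-tailed cost $W$. Indeed, $W\mathbf 1\{g(Z)\ne Y\}=W/2+Yf(X)$ with $X=(Z,W)$ and $f(X)=-Wg(Z)/2$. It also contains off-policy learning, and it governs $L_1$ regression. For these problems our results concern the excess risk itself, and the competing procedure need not estimate any risks.

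\medskip
\noindent\textbf{Literature Review}.
Truncated losses were analyzed by \citet{ZZ} and \citet{CJLX}. Catoni's risk minimizer was analyzed by \citet{BJL} with finite variance and by \citet{FLS} without it. Bounds for general classes are also known for the trimmed mean \citep{OR} and for the median of means \citep{HP}. \citet{BM} attain the Gaussian width, given a norm equivalence and approximate knowledge of the $L_2$ distances, and \citet{Men} obtains localized excess risk bounds from similar information. Minimax rates are known for particular classes, such as linear functions indexed by Euclidean or $\ell_p$ balls \citep{CTBJ,AA}. We know of no earlier result that matches upper and lower bounds class by class under \eqref{eq:moment}.

The closest precedent concerns a \emph{single} function. Affine estimators of one linear functional are minimax up to a constant over convex models \citep{DL,JN09}. For many functionals, \citet{JN20} combine affine estimators and prove near-optimality for special signal sets and norms. Our main theorem treats arbitrary families of functionals over moment models. Table~\ref{tab} shows that the constant must then be replaced by logarithms.

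\begin{table}[h]\centering\small
\begin{tabular}{lll}\toprule
Model & Holds for every class & Occurs for some class\\\midrule
All $Q\le 2P$, with $P$ known & $O(\log n)$, Theorem~\ref{thm:local} & $\Omega(\log n)$, Theorem~\ref{thm:logn}\\
Moment bounds, densities at most $M$ & $O(\log n\log(Mn))$, Theorem~\ref{thm:main} & $\Omega(\log M/\log^2 n)$, Theorem~\ref{thm:logM}\\\bottomrule
\end{tabular}
\caption{Error of the best truncation estimator divided by the minimax error.}\label{tab}
\end{table}

\noindent\textbf{Technical Overview}.
We convert an arbitrary learner into a truncation estimator in three steps.

First, we run the learner on uninformative data and use the law of its output as a prior on $\F$. Data processing and the minimax theorem show that every $f$ is close to a mixture of losses whose weights have small relative entropy with respect to this prior. Extracting a prior from a learner is an idea of \citet{BNS}, and it underlies the fractional covering numbers of \citet{CFH}. The use of convex hulls in place of nets recalls \citet{AMST}.

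Second, we do this at every dyadic information level, compose the mixtures into a Markov chain, and clip each link. Truncation along a chain goes back to \citet{Oss}, robust estimation along a chain is the method of \citet{BM}, and chaining with relative entropy appears in \citet{AB}.

Third, we remove the dependence of this chain on the unknown distribution. This is a real obstacle, since entropy bounds for each distribution separately do not imply learnability \citep{DKRZ}. We build a second chain from the learner's response to a few planted observations. This chain is distribution-free and defines the estimator. The first chain is used only in its analysis.

\medskip
\noindent\textbf{Notations}.
We write $Pg=\int g\,dP$, $P_n$ for the empirical measure, $U$ for the uniform law on $\{\pm1\}$, and $[g]_\tau=\max\{-\tau,\min\{g,\tau\}\}$. The letters $c,C$ denote positive absolute constants. Throughout, $\F$ is countable, $n\ge3$, $\eps>0$ and $e^{-n}\le\delta\le1/16$. For a probability $\pi$ on $\F$ we put $\bar\pi=\sum_f\pi(f)f$, with value $0$ where the series does not converge absolutely.

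\medskip
\noindent\textbf{Organization}.
Section~\ref{sec:setup} introduces the models and Section~\ref{sec:main} states the main theorems. Section~\ref{sec:Lambda} describes the minimax rate geometrically. Section~\ref{sec:ex} gives applications and the two separations. Sections~\ref{sec:comp} and~\ref{sec:con} discuss computation and limitations. Proofs are in the appendix.

\section{Truncation under Moment Conditions}\label{sec:setup}

The law of $X$ belongs to a known model $\cP$ with $\sup_{P\in\cP,f\in\F}P|f|<\infty$. We use three assumptions.
\begin{itemize}
\item[] \textbf{A1}. $\cP$ is convex.
\item[] \textbf{A2}. There is $P_0\in\cP$ such that $\frac12\nu+(1-\frac12\nu(\X))P_0\in\cP$ whenever $0\le\nu\le P\in\cP$.
\item[] \textbf{A3}. There are a probability $\lambda$ and $M\ge1$ such that $P\le M\lambda$ for all $P\in\cP$.
\end{itemize}
Let $\Phi$ be any family of non-negative functions. The model $\{P:P\phi\le1\text{ for all }\phi\in\Phi\}$ satisfies A1, and it satisfies A2 if some $P_0$ has $P_0\phi\le1/2$ for all $\phi$. This is what we mean by strictly feasible. It covers \eqref{eq:moment}, and also moment bounds on increments or on an envelope, tail bounds and density bounds. If $\X$ is finite, A3 always holds with $M=|\X|$.

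An \emph{$(\eps,\delta)$-estimator} has error at most $\eps$ with probability at least $1-\delta$ under every $P\in\cP$. An \emph{$(\eps,\delta)$-learner} returns an element of $\F$ whose excess risk in the signed problem is at most $\eps$ with probability at least $1-\delta$, whenever the law of $X$ is in $\cP$. Both may be arbitrary randomized procedures.

\begin{lemma}\label{lem:red}
Under A2, an $(\eps,\delta)$-estimator for $\F$ yields a $(9\eps,2\delta)$-learner for the class $\F^\circ=\{f-P_0f:f\in\F\}\cup\{0\}$.
\end{lemma}

For real $k\in[1,n]$, define two symmetric sets of signed measures,
\begin{align*}
K_{P,k}&=\{hP:\ |h|\le1,\ Ph^2\le k/n\},\\
K_{\cP,k}&=\{\nu:\ |\nu|\le P\text{ for some }P\in\cP,\ |\nu|(\X)\le k/n\}.
\end{align*}
The first describes label biases that carry information of order $k$. The second describes about $k$ planted observations. The first set is convex, and so is the second under A1. Let $\|g\|_{P,k}$ and $\|g\|_{\cP,k}$ be the suprema of $\nu(g)$ over these sets. Since $h^2\le|h|$, we have $\|g\|_{\cP,k}\le\sup_{P\in\cP}\|g\|_{P,k}$. These seminorms control the effect of clipping.

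\begin{lemma}\label{lem:clip}
Let $r>0$ and $\tau=rn/k$.
\begin{itemize}
\item[(a)] If $\|g\|_{P,k}\le r$, then $P|g-[g]_\tau|\le r$ and $P[g]_\tau^2\le\tau^2k/n$.
\item[(b)] If $\|g\|_{\cP,k}\le r$, then $P|g-[g]_\tau|\le r$ for all $P\in\cP$.
\end{itemize}
\end{lemma}

\section{Bounding $m_{\hat f}-m^*$}\label{sec:main}

\subsection{Known design}

We begin with a fixed distribution $P$, of which we require only $\sup_fP|f|<\infty$. Let $G$ be the isonormal Gaussian process on $L_2(P)$, and put
\[
\Gamma=\inf_{(a_f)\subset L_2(P)}\Big\{\sup_fP|f-a_f|+\frac1{\sqrt n}\,\E\sup_fG(a_f)\Big\}.
\]
The form of $\Gamma$ is borrowed from the Bernoulli theorem of \citet{BL}. The neighborhood $\{Q:Q\le2P\}$ below is modeled on the one used for a single mean by \citet{DLSV}.

\begin{theorem}\label{thm:local}
\begin{itemize}
\item[(a)] If the model $\{Q:Q\le2P\}$ has an $(\eps,\delta)$-estimator, then it has a truncation estimator whose error is at most $C\eps\log n$, in expectation and with probability at least $1-\delta$.
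\item[(b)] If the model $\{P\}$ has an $(\eps,\delta)$-learner, then there are bounded functions $\psi_f$ such that every $\eps$-minimizer of $\frac1n\sum_iY_i\psi_f(X_i)$ is a $(C\eps\log n,\delta)$-learner.
\item[(c)] The minimax expected excess risk of the signed problem over $\{P\}$ lies between $c\Gamma/\log n$ and $C\Gamma$.
\end{itemize}
\end{theorem}

\subsection{General $\cP$}

In our main theorem the distribution is unknown, and so are the distances between the losses.

\begin{theorem}\label{thm:main}
Let $\F$ be any class and let $\cP$ satisfy A1--A3.
\begin{itemize}
\item[(a)] If an $(\eps,\delta)$-estimator exists, then there are bounded functions $\psi_f$ such that, for every $P\in\cP$,
\[
\sup_{f\in\F}\Big|\frac1n\sum_{i=1}^n\psi_f(X_i)-m_f\Big|\le C\eps\log n\,\log(Mn),
\]
in expectation and with probability at least $1-\delta$.
\item[(b)] If an $(\eps,\delta)$-learner exists, then there are bounded functions $\psi_f$ with the following property. Whenever the law of $X$ is in $\cP$, with probability at least $1-\delta$ every $\eps$-minimizer $\hat f$ of $\frac1n\sum_iY_i\psi_f(X_i)$ satisfies, in the signed problem,
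\[
m_{\hat f}-m^*\le C\eps\log n\,\log(Mn).
\]
\end{itemize}
\end{theorem}

The truncated procedure uses the same sample size and has the same confidence as its competitor.

\begin{remark}
Rounding can replace A3. Suppose that $T:\X\to\X$ takes $M$ values, fixes each of them, maps $\cP$ into $\cP$, and satisfies $P|f-f\circ T|\le\eps$ for all $P$ and $f$. The image of $\cP$ is then a submodel satisfying A1--A3, and the theorem holds with $\psi_f\circ T$.
\end{remark}

\begin{remark}
It is essential that $\psi_f$ need not be a fixed function of the loss value. Let $P$ be uniform on $m\gg n$ points, let $\cP=\{Q\le2P\}$, and let $\F$ consist of the constant $1$ and the indicators of sets of size at most $n$. Catoni's estimator, like every rule that sees only $f(X_1),\dots,f(X_n)$, cannot distinguish the constant from the indicator of the sample. Its error is at least $1/2-n/m$. Constant functions $\psi_f$ give error at most $2n/m$.
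\end{remark}

\section{Working with Entropy Numbers}\label{sec:Lambda}

For a seminorm $\|\cdot\|$ and $\kappa\ge0$, define
\[
e(\kappa,\|\cdot\|)=\inf_\rho\,\sup_{f\in\F}\,\inf\big\{\|f-\bar\pi\|:\ \KL(\pi\|\rho)\le\kappa\big\},
\]
where $\rho$ and $\pi$ are probabilities on $\F$. Taking $\rho$ uniform on a net shows that $e(\kappa,\|\cdot\|)$ is at most the radius of any net in $\F$ with at most $e^\kappa$ points.

Put $k_j=2^{-j}n$, and let $J\ge0$ be the first index with $k_J\le\log(1/\delta)$. Then $J\le\log_2n$ and $k_J\ge\frac12\log(1/\delta)\ge1$. With $\ell=\log(4Mn)$, define
\begin{align*}
\Lambda_P&=\max\Big\{\sup_{f,g\in\F}\|f-g\|_{P,k_J},\ \max_{0\le j<J}e(3k_j,\|\cdot\|_{P,k_j})\Big\},\\
\Lambda&=\max\Big\{\sup_{P\in\cP}\Lambda_P,\ \max_{0\le j<J}e(3\ell k_j,\|\cdot\|_{\cP,k_j})\Big\}.
\end{align*}
The next two theorems show that $\Lambda$ is the minimax excess risk of the signed problem, up to a factor $C\log n\log(Mn)$. By Lemma~\ref{lem:red}, the value of $\Lambda$ for $\F^\circ$ is the minimax estimation error for $\F$, up to such a factor.

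\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
If the model $\{P\}$ has an $(\eps,2\delta)$-learner, then $\Lambda_P\le8\eps$. If a model satisfying A1--A3 has an $(\eps,2\delta)$-learner, then $\Lambda\le8\eps$.
\end{theorem}

\subsection{Upper bound}

Let $Y$ be any random variable observed together with $X$. Let $\varphi(u,y)$ be $1$-Lipschitz in $u$ with $\varphi(0,y)=0$, and put
\[
\mathrm{Err}=\sup_{f\in\F}\Big|\frac1n\sum_{i=1}^n\varphi(\psi_f(X_i),Y_i)-\E\varphi(f(X),Y)\Big| .
\]

\begin{theorem}\label{thm:upper}
Assume that $0\in\F$. In each case below there are bounded functions $\psi_f$, depending neither on $\varphi$ nor on the law of $(X,Y)$, for which the bound holds in expectation and with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] If $r>\Lambda_P$, then $\mathrm{Err}\le Cr\log n$ whenever the law of $X$ is at most $2P$.
\item[(b)] If $r>\Lambda$, then $\mathrm{Err}\le Cr\log n\log(Mn)$ whenever the law of $X$ is in $\cP$.
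\end{itemize}
\end{theorem}

\begin{remark}
H\"older's inequality gives $\|g\|_{P,k}\le(k/n)^{1-1/p}\|g\|_{L_p(P)}$ for $1<p\le2$. A finite class satisfying \eqref{eq:moment} therefore has $\Lambda\le2v^{1/p}(\log(|\F|/\delta)/n)^{1-1/p}$. This is the rate of \citet{FLS} for finite classes.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}

\noindent\textbf{$L_1$ regression.}
Let $\mathcal G$ be a countable class of predictors with $0\in\mathcal G$ and $\sup_g|g(x)|<\infty$ for each $x$. The law of $X$ is in $\cP$, with $\sup_{P,g}P|g|<\infty$, and the real response $Y$ is unrestricted. The risk is $\E[\,|g(X)-Y|-|Y|\,]$.

\begin{proposition}\label{prop:l1}
Assume A1--A3. Suppose that some procedure with values in $\mathcal G$ has excess risk at most $\eps$ with probability at least $1-\delta$ under all such laws. Then there are bounded functions $\psi_g$ such that, under all such laws, every $\eps$-minimizer of $\frac1n\sum_i|\psi_g(X_i)-Y_i|$ has excess risk at most $C\eps\log n\log(Mn)$ with probability at least $1-\delta$.
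\end{proposition}

\noindent\textbf{Off-policy learning.}
Let $X=(Z,A)$ consist of a context with known law and an action drawn from a known logging policy $g_0$, and let $Y\in\{\pm1\}$ be the cost. A policy $g\ll g_0$ has expected cost $\E[Yf_g(X)]$, where $f_g(z,a)=g(a|z)/g_0(a|z)$. Since $Pf_g=1$, Theorem~\ref{thm:local}(c) gives the minimax regret up to a factor $C\log n$ for every countable policy class. No bound on the importance weights or on their variance is needed.

\medskip
\noindent\textbf{A class on which chaining can be beaten.}
The form of $\Gamma$ suggests that a finer chaining argument would remove the logarithm from Theorem~\ref{thm:local}. This is false.

\begin{theorem}\label{thm:logn}
For all large $n$ there are $L\ge c\log n$ and two finite classes $\{f_\omega\}$ and $\{f'_\omega\}$, on finite probability spaces $(\X,P)$ and $(\X',P')$, with the following properties.
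\begin{itemize}
\item[(i)] For all $\omega,\sigma$ and $t>0$, the probabilities $P(|f_\omega-f_\sigma|>t)$ and $P'(|f'_\omega-f'_\sigma|>t)$ agree within a factor $2$.
\item[(ii)] For the losses $yf_\omega(x)$, some estimator has expected error at most $C$ under every $Q\le2P\otimes U$. This includes every law with $X$-marginal $P$.
\item[(iii)] For the same losses, every truncation estimator has expected error at least $L/6$ under some law with $X$-marginal $P$.
\item[(iv)] For the losses $yf'_\omega(x)$, every learner has expected excess risk at least $cL$ under some law with $X$-marginal $P'$.
\end{itemize}
\end{theorem}

By (i), the two classes have comparable $L_p$ distances for every $p\in[1,\infty]$. Hence they have comparable Gaussian widths, metric entropy numbers and chaining functionals, including those of \citet{FLS}. By (ii) and (iv), their minimax excess risks differ by a factor of order $\log n$.

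The estimator in (ii) works from fine scales to coarse ones. It \emph{detects} fine increments that it cannot estimate, and uses them to shortlist the coarse increments that matter. Detection uses a collision statistic, as in \citet{GR}, and the list is short by the Johnson bound argument from coding theory.

\medskip
\noindent\textbf{A class on which every truncation fails.}
The factor $\log M$ is needed even in the model \eqref{eq:moment}.

\begin{theorem}\label{thm:logM}
Fix $p\in(1,2)$. For all large $n$ there is a class $\F$ on a finite set $\X$, with $\log|\X|\le C_p\sqrt n\log n$, such that the model \eqref{eq:moment} with $v=1$ satisfies A1--A3 and the following holds. Some estimator has worst-case expected error at most $C\log n/\sqrt n$, while every truncation estimator has worst-case expected error at least $3/8$.
\end{theorem}

\section{Computations}\label{sec:comp}

For a family $\psi=(\psi_f)$ and independent random signs $\epsilon_i$, let
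\[
R_P(\psi)=\E\sup_f\Big|\frac1n\sum_{i=1}^n\epsilon_i\psi_f(X_i)\Big|,\qquad X_i\sim P .
\]
A near-optimal truncation can be found without access to a good learner. The functional
\[
\psi\longmapsto\sup_{P\in\cP}\Big\{\sup_fP|f-\psi_f|+4R_P(\psi)\Big\}
\]
is convex and bounds $\E\,\mathrm{Err}$. When $0\in\F$, the proof of Theorem~\ref{thm:upper} shows that its infimum is at most $C\Lambda\log n\log(Mn)$. The minimization does not involve the data. It has $|\F|\,|\X|$ variables, and we do not claim that it is efficient.

\section{Conclusions}\label{sec:con}

Under moment conditions, non-linear risk estimates can improve on the best truncation by at most a factor of order $\log n\log(Mn)$, and logarithmic improvements do occur.

The results have three limits. For unknown distributions, the two bounds in Table~\ref{tab} differ by powers of $\log n$. For high-dimensional data $\log M$ can be large, although Theorem~\ref{thm:logM} shows that this cost is real. Finally, the excess risk statements cover signed losses and $L_1$ regression. For other losses, such as the squared loss, we prove near-optimal risk estimation, and learning can be faster than risk estimation.

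\begin{thebibliography}{99}\small
\bibitem[Aden-Ali et al.(2026)]{AA} I. Aden-Ali, Y. Cherapanamjeri, M. M. H{\o}gsgaard, K. G. Larsen and N. Zhivotovskiy. Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176, 2026.
\bibitem[Artstein et al.(2004)]{AMST} S. Artstein, V. Milman, S. Szarek and N. Tomczak-Jaegermann. On convexified packing and entropy duality. \emph{Geom. Funct. Anal.} 14, 2004.
\bibitem[Audibert and Bousquet(2007)]{AB} J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{JMLR} 8, 2007.
\bibitem[Bartl and Mendelson(2025)]{BM} D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.
\bibitem[Bednorz and Lata{\l}a(2014)]{BL} W. Bednorz and R. Lata{\l}a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.} 180, 2014.
\bibitem[Beimel et al.(2013)]{BNS} A. Beimel, K. Nissim and U. Stemmer. Characterizing the sample complexity of private learners. \emph{ITCS}, 2013.
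\bibitem[Boucheron et al.(2013)]{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem[Brownlees et al.(2015)]{BJL} C. Brownlees, E. Joly and G. Lugosi. Empirical risk minimization for heavy-tailed losses. \emph{Ann. Statist.} 43, 2015.
\bibitem[Catoni(2012)]{Cat} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 2012.
\bibitem[Chen et al.(2024)]{CFH} F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction. \emph{NeurIPS}, 2024.
\bibitem[Chen et al.(2021)]{CJLX} P. Chen, X. Jin, X. Li and L. Xu. A generalized Catoni's M-estimator under finite $\alpha$-th moment assumption with $\alpha\in(1,2)$. \emph{Electron. J. Stat.} 15, 2021.
\bibitem[Cherapanamjeri et al.(2022)]{CTBJ} Y. Cherapanamjeri, N. Tripuraneni, P. Bartlett and M. Jordan. Optimal mean estimation without a variance. \emph{COLT}, 2022.
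\bibitem[Dang et al.(2023)]{DLSV} T. Dang, J. Lee, M. Song and P. Valiant. Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. \emph{NeurIPS}, 2023.
\bibitem[Donoho and Liu(1991)]{DL} D. Donoho and R. Liu. Geometrizing rates of convergence, III. \emph{Ann. Statist.} 19, 1991.
\bibitem[Dudley et al.(1994)]{DKRZ} R. Dudley, S. Kulkarni, T. Richardson and O. Zeitouni. A metric entropy bound is not sufficient for learnability. \emph{IEEE Trans. Inform. Theory} 40, 1994.
\bibitem[Fan(1953)]{Fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci.} 39, 1953.
\bibitem[Fang et al.(2023)]{FLS} G. Fang, P. Li and G. Samorodnitsky. Empirical risk minimization for losses without variance. arXiv:2309.03818, 2023.
\bibitem[Goldreich and Ron(2000)]{GR} O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.
\bibitem[H{\o}gsgaard and Paudice(2025)]{HP} M. M. H{\o}gsgaard and A. Paudice. Uniform mean estimation for heavy-tailed distributions via median-of-means. arXiv:2506.14673, 2025.
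\bibitem[Juditsky and Nemirovski(2009)]{JN09} A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. \emph{Ann. Statist.} 37, 2009.
\bibitem[Juditsky and Nemirovski(2020)]{JN20} A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. \emph{Electron. J. Stat.} 14, 2020.
\bibitem[Ledoux and Talagrand(1991)]{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Mendelson(2026)]{Men} S. Mendelson. An (almost) optimal learning procedure in heavy-tailed problems. arXiv:2612.42400, 2026.
\bibitem[Oliveira and Resende(2023)]{OR} R. Oliveira and L. Resende. Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710, 2023.
\bibitem[Ossiander(1987)]{Oss} M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.} 15, 1987.
\bibitem[Talagrand(2021)]{Tal} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed. Springer, 2021.
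\bibitem[Tsybakov(2009)]{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Zhang and Zhou(2018)]{ZZ} L. Zhang and Z.-H. Zhou. $\ell_1$-regression with heavy-tailed distributions. \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix

\section{Proof of Results in Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Given a sample from the signed problem, let $\nu^\pm=\mathbb P(X\in\cdot\,,\,Y=\pm1)$. Toss a fair coin for each $i$. Set $X_i^\pm=X_i$ if the coin shows heads and $Y_i=\pm1$, and otherwise draw $X_i^\pm$ from $P_0$. Each of the two new samples is i.i.d., with law
\[
P^\pm=\tfrac12\nu^\pm+\big(1-\tfrac12\nu^\pm(\X)\big)P_0\in\cP .
\]
Moreover $2(P^+f-P^-f)=\E[Y(f(X)-P_0f)]$. Running the estimator on both samples therefore estimates all risks in $\F^\circ$ within $4\eps$, with probability at least $1-2\delta$. Return an $\eps$-minimizer of these estimates.
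\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
(a) Let $h=[g]_\tau/\tau$, so that $gh\ge\tau h^2$. Suppose that $Ph^2>k/n$, and put $t=(k/(nPh^2))^{1/2}<1$. Then $thP\in K_{P,k}$, which gives the contradiction $r\ge t\tau Ph^2>\tau k/n=r$. Hence $Ph^2\le k/n$, which is the second claim. It follows that
\[
r\ge P(gh)\ge P(|g|\mathbf 1\{|g|>\tau\})\ge P|g-[g]_\tau| .
\]

(b) Let $B=\{|g|>\tau\}$ and $\nu=\sign(g)\mathbf 1_BP$. If $P(B)>k/n$, then $k\nu/(nP(B))$ lies in $K_{\cP,k}$ and integrates $g$ to more than $\tau k/n=r$. So $P(B)\le k/n$. Thus $\nu\in K_{\cP,k}$ and $P(|g|\mathbf 1_B)\le r$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:main}}

This appendix uses Theorems~\ref{thm:lower} and~\ref{thm:upper}, which are proved independently in Appendix~\ref{app:Lambda}. We also use the symmetrization inequality $\E\sup_f|(P_n-P)\psi_f|\le2R_P(\psi)$ and the following bound. If $|u|\le\tau$ and $X_i\sim Q$, then $\cosh x\le1+x^2$ on $[-1,1]$ gives
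\begin{equation}\label{eq:mgf}
\E\exp\Big|\sum_{i=1}^n\epsilon_iu(X_i)/\tau\Big|\le2\exp(nQu^2/\tau^2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Lemma~\ref{lem:red} and Theorem~\ref{thm:lower}, the class $\F^\circ$ has $\Lambda\le72\eps$. Apply Theorem~\ref{thm:upper}(b) to it with $\varphi(u,y)=u$, and add back the known constants $P_0f$.

(b) Subtracting a fixed $f_0\in\F$ from every function changes no excess risk, so we may assume that $0\in\F$. Theorem~\ref{thm:lower} gives $\Lambda\le8\eps$. Apply Theorem~\ref{thm:upper}(b) with $\varphi(u,y)=yu$, and use $m_{\hat f}-m^*\le2\,\mathrm{Err}+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The model $\{Q\le2P\}$ contains $P$ and satisfies A2 with $P_0=P$. Parts (a) and (b) follow as above, using $\Lambda_P$ and Theorem~\ref{thm:upper}(a).

For (c), note that $\Gamma$ does not change when a fixed $f_0$ is subtracted from the class. This is because $L_2(P)$ is dense in $L_1(P)$ and a common shift does not change $\E\sup_fG(a_f)$. So assume that $0\in\F$. By Markov's inequality, a learner with expected excess risk at most $\eps$ is an $(8\eps,1/8)$-learner. Hence $\Lambda_P\le64\eps$ for $\delta=1/16$. Inequalities \eqref{eq:bias} and \eqref{eq:local} below then give $\Gamma\le C\eps\log n$.

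For the upper bound, fix $\mathcal A=\{a_f\}$ with $w=\E\sup_fG(a_f)<\infty$. The majorizing measure theorem \citep{Tal} provides maps $T_j:\mathcal A\to\mathcal A$, with $T_0$ constant and $|T_j(\mathcal A)|\le2^{2^j}$, such that for every $a\in\mathcal A$,
\[
T_ja\to a\ \text{ in }L_2(P),\qquad\sum_{j\ge1}2^{j/2}\|T_ja-T_{j-1}a\|_2\le Cw .
\]
For a non-zero link $u=T_ja-T_{j-1}a$, put $\tau=\|u\|_2\sqrt{n/2^j}$ and $b=\|u\|_2\sqrt{2^j/n}$. Then $P|u-[u]_\tau|\le Pu^2/\tau=b$. By \eqref{eq:mgf},
\[
\mathbb P\Big(\Big|\frac1n\sum_i\epsilon_i[u]_\tau(X_i)\Big|>sb\Big)\le2e^{2^j(1-s)} .
\]
Level $j$ has at most $2^{2^{j+1}}$ links. By a union bound, the smallest $s$ that is valid for all links at all levels has expectation at most $C$.

Let $\psi_f$ be the sum of the clipped links of $a_f$, and let $a_0$ be the value of $T_0$. We obtain $R_P(\psi)\le Cw/\sqrt n$ and $P|f-a_0-\psi_f|\le P|f-a_f|+Cw/\sqrt n$. Symmetrize and optimize over $(a_f)$. The averages of $Y_i\psi_f(X_i)$ then estimate the risks, up to a common constant, with expected error at most $C\Gamma$ plus an arbitrarily small amount. A near-minimizer of these averages gives the upper bound.
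\end{proof}

\section{Proof of Results in Section~\ref{sec:Lambda}}\label{app:Lambda}

\begin{lemma}\label{lem:prior}
Let $K$ be a convex symmetric set of signed measures with $\sup_f|\nu|(|f|)<\infty$ for each $\nu\in K$, and let $\|g\|_K=\sup_{\nu\in K}\nu(g)$. Suppose that there are laws $Q_*$ and $(Q_\nu)_{\nu\in K}$ of $(X,Y)$ with
\[
\E_{Q_\nu}[Yf(X)]=\tfrac12\nu(f)\quad(f\in\F),\qquad n\,\KL(Q_\nu\|Q_*)\le\kappa .
\]
If a learner has excess risk at most $\eps$ with probability at least $1/2$ under every $Q_\nu$, then $e(2\kappa+2,\|\cdot\|_K)\le2\eps$.
\end{lemma}

\begin{proof}
Let $\rho$ and $\rho_\nu$ be the laws of the learner's output under $Q_*^n$ and $Q_\nu^n$. Data processing gives $\KL(\rho_\nu\|\rho)\le\kappa$. Let $S=\{g\in\F:\nu(g)\le\inf_f\nu(f)+2\eps\}$ and $s=\rho_\nu(S)\ge1/2$. With $H$ the binary entropy,
\[
s\,\KL\big(\rho_\nu(\cdot|S)\,\|\,\rho\big)+(1-s)\,\KL\big(\rho_\nu(\cdot|S^c)\,\|\,\rho\big)=\KL(\rho_\nu\|\rho)+H(s)\le\kappa+\log2 .
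\]
Thus $\rho_\nu(\cdot|S)$ belongs to $\mathcal B=\{\pi:\KL(\pi\|\rho)\le2\kappa+2\}$. Consequently, for each $f\in\F$,
\[
\sup_{\nu\in K}\min_{\pi\in\mathcal B}\nu(\bar\pi-f)\le2\eps .
\]
The set $\mathcal B$ is convex and compact in $\ell_1(\F)$. The function $\nu(\bar\pi-f)$ is affine in each argument and continuous in $\pi$. Under these conditions the minimax theorem of \citet{Fan} allows us to exchange the supremum and the minimum. Since $K$ is symmetric, some $\pi\in\mathcal B$ has $\|f-\bar\pi\|_K\le2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Label biases.} For $\nu=hP\in K_{P,k}$, define $Q_\nu$ by $X\sim P$ and $\E[Y|X]=h(X)/2$, and take $Q_*=P\otimes U$. Then $\KL(Q_\nu\|Q_*)\le\chi^2(Q_\nu\|Q_*)=Ph^2/4$. Lemma~\ref{lem:prior} with $\kappa=k/4$ gives $e(3k,\|\cdot\|_{P,k})\le2\eps$ for $k\in[1,n]$.

\emph{Planted observations.} For $\nu=\nu^+-\nu^-\in K_{\cP,k}$, let
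\[
Q_\nu=\tfrac12\big(\nu^+\otimes\delta_1+\nu^-\otimes\delta_{-1}\big)+\big(1-\tfrac12|\nu|(\X)\big)P_0\otimes U .
\]
Its $X$-marginal is in $\cP$ by A2, and its risks are $\nu(f)/2$. With $t=k/(2n)$ we can write $Q_\nu=(1-t)P_0\otimes U+tQ'$, where $Q'$ is a probability. By A3, $tQ'\le2M\,\lambda\otimes U$. Take $Q_*=((1-t)P_0+t\lambda)\otimes U$, which need not belong to the model. Joint convexity of relative entropy gives
\[
n\,\KL(Q_\nu\|Q_*)\le nt\log(2M/t)\le k\ell/2 .
\]
Lemma~\ref{lem:prior} yields $e(3\ell k,\|\cdot\|_{\cP,k})\le2\eps$.

\emph{Diameter.} Let $hP\in K_{P,k_J}$, and define $Q_\pm$ by $X\sim P$ and $\E[Y|X]=\pm h(X)/4$. Since $b\log\frac{1+b}{1-b}\le\frac{32}{15}b^2$ for $|b|\le1/4$, we have $n\,\KL(Q_+\|Q_-)\le\frac2{15}\log(1/\delta)$. The Bretagnolle--Huber inequality \citep{Tsy} states that the two error probabilities of any test sum to at least $\frac12e^{-\KL}$, where $\KL$ is the divergence between the two laws of the data.

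If no function were $\eps$-optimal under both $Q_+$ and $Q_-$, the learner would give a test showing $4\delta\ge\frac12\delta^{2/15}$. This is false for $\delta\le1/16$. So some function is $\eps$-optimal under both laws, and $\sup_fP(hf)-\inf_fP(hf)\le8\eps$. Take the supremum over $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use three standard facts \citep{LT,BLM}.
\begin{itemize}
\item[(F1)] If $Z_g\ge0$ and $\E e^{Z_g}\le e^a$ for all $g\in\F$, then $\E\sup_{\KL(\pi\|\rho)\le\kappa}\sum_g\pi(g)Z_g\le\kappa+a$. This follows from the Donsker--Varadhan and Jensen inequalities.
\item[(F2)] Composing with $1$-Lipschitz maps that vanish at $0$, which may depend on the observation, multiplies a Rademacher average by at most $2$.
\item[(F3)] For a countable class bounded by $b$ with variances at most $\sigma^2$, the variable $Z=\sup_g|(P_n-P)g|$ is at most $C(\E Z+\sigma\sqrt{t/n}+bt/n)$ with probability at least $1-e^{-t}$.
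\end{itemize}

\emph{Step 1: the chain.} In case (a), write $\|\cdot\|_j=\|\cdot\|_{P,k_j}$ and $\kappa_j=3k_j$. In case (b), write $\|\cdot\|_j=\|\cdot\|_{\cP,k_j}$ and $\kappa_j=3\ell k_j$. For $0\le j\le J$ there are priors $\rho_j$ and probabilities $\pi_{j,g}$ such that, for all $g\in\F$,
\[
\KL(\pi_{j,g}\|\rho_j)\le\kappa_j,\qquad\|g-\bar\pi_{j,g}\|_j\le r .
\]
For $j<J$ this is the definition of the entropy numbers. For $j=J$ we take $\rho_J$ and every $\pi_{J,g}$ to be the point mass at $0$, and use the diameter bound.

Given $f$, run the Markov chain $F_{-1}=f$, $F_j\sim\pi_{j,F_{j-1}}$, and let $\Pi_{j,f}$ be the law of $F_j$. Since $F_J=0$, telescoping gives
\[
f=\sum_{j=0}^J\sum_g\Pi_{j-1,f}(g)\,(g-\bar\pi_{j,g})\qquad\text{in }L_1(P).
\]
Put $\tau_j=rn/k_j=2^jr$, and define
\[
u_{j,g}=[g-\bar\pi_{j,g}]_{\tau_j},\qquad\psi_{j,f}=\sum_g\Pi_{j-1,f}(g)\,u_{j,g},\qquad\psi_f=\sum_{j=1}^J\psi_{j,f}.
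\]
The omitted term $j=0$ has $L_1(P)$ norm at most $r$, because $k_0=n$. Lemma~\ref{lem:clip} therefore gives
\begin{equation}\label{eq:bias}
P|f-\psi_f|\le(J+1)r,
\end{equation}
and in case (b) this holds for every $P\in\cP$. By convexity of relative entropy, for $j\ge1$,
\begin{equation}\label{eq:kl}
\KL(\Pi_{j-1,f}\|\rho_{j-1})\le\kappa_{j-1}=2\kappa_j .
\end{equation}

\emph{Step 2: fluctuations in case (a).} Call the functions of this case $\psi^P_f$. Let $X_i\sim Q\le2P$ and $Z_g=|\sum_i\epsilon_iu_{j,g}(X_i)|/\tau_j$. Lemma~\ref{lem:clip}(a) and \eqref{eq:mgf} give $\E e^{Z_g}\le2e^{2k_j}\le e^{3k_j}$. By (F1) and \eqref{eq:kl}, level $j$ has Rademacher average at most $9k_j\tau_j/n=9r$. The same exponential bound holds for $Z_g=\sqrt n\,|G(u_{j,g})|/\tau_j$. Summing over the levels,
\begin{equation}\label{eq:local}
R_Q(\psi^P)\le9Jr,\qquad n^{-1/2}\,\E\sup_f|G(\psi^P_f)|\le9Jr .
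\end{equation}

\emph{Step 3: fluctuations in case (b).} Here $\pi_{j,g}$, $u_{j,g}$ and $\psi_f$ come from the seminorms $\|\cdot\|_{\cP,k_j}$, so they do not depend on the true law. Fix $P\in\cP$. Since $r>\Lambda_P$, the family $\psi^P$ of Step 2 exists as well. For $1\le j\le J$, define
\[
a_g=\Big[\psi^P_g-\sum_{g'}\pi_{j,g}(g')\,\psi^P_{g'}\Big]_{\tau_j},\qquad b_g=|u_{j,g}-a_g| .
\]
Convex combinations do not increase a Rademacher average. So (F2) and \eqref{eq:local} give $R_P((a_g))\le4R_P(\psi^P)\le36Jr$.

Clipping is $1$-Lipschitz, so \eqref{eq:bias} for $\psi^P$ gives $Pb_g\le2(J+1)r$. Also $0\le b_g\le2\tau_j$. Since $e^x\le1+2x$ on $[0,1]$, the variables $Z_g=nP_nb_g/(2\tau_j)$ satisfy
\[
\E e^{Z_g}\le\exp(nPb_g/\tau_j)\le e^{2(J+1)k_j}.
\]
By (F1) and \eqref{eq:kl},
\[
\E\sup_f\sum_g\Pi_{j-1,f}(g)\,P_nb_g\le\frac{2\tau_j}n\big(6\ell k_j+2(J+1)k_j\big)=\big(12\ell+4(J+1)\big)r .
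\]
The Rademacher average of $(\psi_{j,f})_f$ is at most this quantity plus $R_P((a_g))$. Summing over $j$,
\begin{equation}\label{eq:global}
R_P(\psi)\le J\big(12\ell+40(J+1)\big)r\le Cr\log n\log(Mn).
\end{equation}

\emph{Step 4: conclusion.} Let $Q$ be the law of $X$, and in case (b) take $P=Q$. Replacing $f$ by $\psi_f$ changes $\E\varphi$ by at most $Q|f-\psi_f|\le2(J+1)r$. By symmetrization and (F2), the centered empirical process of the functions $\varphi(\psi_f(x),y)$ has expected supremum at most $4R_Q(\psi)$. With \eqref{eq:local} or \eqref{eq:global}, this proves the bounds in expectation.

For the deviations, put $r'=(J+2)r$. The diameter bound and \eqref{eq:bias} give $\|\psi_f\|_{P,k_J}\le r'$. Also $|\psi_f|\le2\tau_J\le r'n/k_J$. Lemma~\ref{lem:clip}(a) then gives $Q\psi_f^2\le2P\psi_f^2\le2r'^2n/k_J$. Finally $|\varphi(\psi_f,y)|\le|\psi_f|$ and $\log(1/\delta)\le2k_J$. Hence the last two terms in (F3), with $t=\log(1/\delta)$, are at most $Cr'$.
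\end{proof}

\section{Proof of Results in Section~\ref{sec:ex}}

\begin{proof}[Proof of Proposition~\ref{prop:l1}]
Let $b(x)=\sup_g|g(x)|$. Given a sign $y$, use the response $-yb(x)$. The loss becomes $|g(x)+yb(x)|-b(x)=yg(x)$, so the procedure is an $(\eps,\delta)$-learner for the signed problem with class $\mathcal G$. Apply Theorem~\ref{thm:lower}, and then Theorem~\ref{thm:upper}(b) with $\varphi(u,y)=|u-y|-|y|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logn}]
\emph{Step 1: the classes.} Let $A=2^{20}$, let $L$ be the largest integer with $8LA^L\le n$, and put $d_k=LA^k$. Then $\sum_{i\le k}d_i\le2d_k$. A \emph{word} of length $k$ is a sequence $v=(v_1,\dots,v_k)$ with $v_i\in\{\pm1\}^{d_i}$. There are at most $4^{d_k}$ such words. We write $v|j$ for the prefix of length $j$. Both classes are indexed by the words $\omega$ of length $L$.

The space $\X$ is the disjoint union of blocks $\X_k=[d_k]\times[16]^{k-1}$, $k\le L$, and one further point where all functions vanish. The measure $P$ is uniform on each block, with $P(\X_k)=4d_k/n$. Let $E_k$ denote the average over $\X_k$. A \emph{$w$-cell} of $\X_k$ is obtained by fixing the first $w$ coordinates, so there are $d_k16^{w-1}$ of them.

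For each word $v$ of length $j\le k$, we choose a function $\xi_{k,v}:\X_k\to\{\pm1\}$ that is constant on $(k-j+1)$-cells. For $j=k$ we take $\xi_{k,v}(x)=v_k(x_1)$. Set
\[
\chi_{k,v}=\prod_{i\le j}\xi_{k,v|i},\qquad f_\omega=\frac n{4d_k}\,\chi_{k,\omega|k}\ \text{ on }\X_k .
\]
We claim that the remaining $\xi_{k,v}$ can be chosen as follows. If $u,u'$ have length $k-w<k$ and $u|j\ne u'|j$, then
\begin{equation}\label{eq:orth}
E_k\big|E_k[\chi_{k,u}\chi_{k,u'}\mid w\text{-cell}]\big|\le2\cdot4^{-(k-w-j+1)} .
\end{equation}

To see this, choose all their values as independent fair signs, and condition on everything except $\xi_{k,u|j}$. On each $w$-cell, the inner expectation is an average of $16^{k-w-j+1}$ independent symmetric terms bounded by $1$. So the left side has mean at most $s=4^{-(k-w-j+1)}$. It depends on $N=d_k16^{k-j}$ signs, and each sign changes it by at most $2/N$. By the bounded differences inequality, \eqref{eq:orth} fails with probability at most $e^{-Ns^2/2}\le e^{-d_k/2}$. For each $k$ there are at most $k^216^{d_{k-1}}$ triples $(u,u',j)$, and a union bound proves the claim.

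For the second class, a point of block $k$ is a pair $(i,\zeta)$, where $i\in[d_k]$ and $\zeta$ assigns a sign to each word of length $k-1$. The blocks are uniform and have the same masses as before. On block $k$ put
\[
f'_\omega(i,\zeta)=\frac n{4d_k}\,\omega_k(i)\,\zeta_{\omega|(k-1)} .
\]

\emph{Step 2: proof of (i).} Suppose that $\omega$ and $\sigma$ first differ at position $j$. In either class, the difference on block $k$ has modulus $0$ or $n/(2d_k)$. The fraction of the block where it is non-zero is $0$ for $k<j$, and it is the relative Hamming distance between $\omega_j$ and $\sigma_j$ for $k=j$. For $k>j$ it equals $1/2$ in the second class. In the first class it lies in $[1/4,3/4]$, by \eqref{eq:orth} with $w=1$ and prefixes of length $k-1$.

\emph{Step 3: proof of (ii).} Write the density of $Q$ with respect to $P\otimes U$ as $q(x)+yh(x)$, where $0\le q\le2$ and $|h|\le1$. The risk of $\omega$ is $\sum_k\theta_{\omega|k}$, where $\theta_v=E_k[h\chi_{k,v}]\in[-1,1]$ for $v$ of length $k$.

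We use three independent subsamples whose sizes are Poisson with mean $n/4$. If their total size exceeds $n$, which has probability at most $e^{-cn}$, we output zero. All our estimates of $\theta_v$ lie in $[-1,1]$, so the error never exceeds $2L$. We may therefore ignore events of probability $O(1/L)$.

Fix a block $k$, an integer $1\le w<k$ and a word $u$ of length $k-w$. Put $D=d_k16^{w-1}$ and $\beta=16^{1-w}$. For a $w$-cell $c$, let $b_c$ be the average of $h\chi_{k,u}$ over $c$, and let $V=D^{-1}\sum_cb_c^2$. If $v$ has length $k$ and extends $u$, then $\chi_{k,v}\chi_{k,u}$ is constant on $w$-cells. Hence
\begin{equation}\label{eq:theta}
|\theta_v|\le\sqrt V .
\end{equation}

Let $S_c$ be the value of $Y\chi_{k,u}(X)$ at the first point of the first subsample that falls in $c$, or $0$ if there is none. Define $S_c'$ in the same way from the second subsample. These variables are independent. The number of points of a subsample in $c$ is Poisson with some mean $z\le2\beta\le2$, and $\E S_c=\beta b_c(1-e^{-z})/z$. The factor $(1-e^{-z})/z$ lies in $[1/3,1]$. Thus
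\[
T=\frac1{D\beta^2}\sum_cS_cS_c'\qquad\text{satisfies}\qquad V/9\le\E T\le V .
\]
Put $t=4^{-w}/27$. Hoeffding's inequality gives
\[
\mathbb P(|T-\E T|>t)\le2e^{-D\beta^4t^2/2}\le2e^{-32d_{k-w}} .
\]
By a union bound, $|T-\E T|\le t$ for all $(k,w,u)$, except with probability $2L^2e^{-30L}$. We work on this event. We say that $u$ is \emph{flagged in block $k$} if $T\ge2t$. An unflagged word has $V<4^{-w}$, and a flagged word has $V\ge t$.

For $j\ge1$ and $j+8\le k\le L$, let $w=w(j,k)=\lfloor(k-j-5)/3\rfloor$. Let $\mathcal L_{j,k}$ be the set of prefixes $u|j$ of the words $u$ of length $k-w$ that are flagged in block $k$. To bound $N=|\mathcal L_{j,k}|$, pick one flagged $u$ for each prefix, and let $s_u=\sign(b_c)\chi_{k,u}$ on each cell $c$. Then $E_k[hs_u]=D^{-1}\sum_c|b_c|\ge V\ge t$. Since $k-w-j+1\ge2w+6$, the Cauchy--Schwarz inequality and \eqref{eq:orth} give
\[
t^2\le E_k\Big(\frac1N\sum_us_u\Big)^2\le\frac1N+2\cdot4^{-2w-6}\le\frac1N+\frac{t^2}2 .
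\]
So $N\le2/t^2$, and the list $\mathcal L_j=\bigcup_k\mathcal L_{j,k}$ has at most $e^{CL}$ elements.

For $v\in\mathcal L_j$, sum $Y\chi_{j,v}(X)$ over the points of the third subsample in $\X_j$. Divide by $d_j$ and clip to $[-1,1]$ to obtain $\hat\theta_v$. The sum is compound Poisson with mean $d_j\theta_v$. After centering, its moment generating function is at most $e^{2d_js^2}$ for $|s|\le1$. Taking $s=A^{-j/2}$ and conditioning on the lists,
\[
\E\max_{v\in\mathcal L_j}|\hat\theta_v-\theta_v|\le\frac{CL+2d_js^2}{sd_j}\le CA^{-j/2}.
\]
Set $\hat\theta_v=0$ for all unlisted words, and estimate the risk of $\omega$ by $\sum_k\hat\theta_{\omega|k}$.

The listed prefixes contribute at most $C$ in expectation, uniformly in $\omega$. Let $\omega|j$ be the first unlisted prefix of $\omega$. For every $k\ge j+8$, the word $\omega|(k-w(j,k))$ is unflagged in block $k$. So $|\theta_{\omega|k}|\le2^{-w(j,k)}$ by \eqref{eq:theta}. The unlisted prefixes therefore contribute at most $8+3\sum_{w\ge1}2^{-w}=11$.

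\emph{Step 4: proof of (iii).} Suppose that functions $\psi_\omega(x,y)$ have expected error at most $\eta$ under every law with $X$-marginal $P$. Put $a_\omega(x)=\frac12(\psi_\omega(x,1)-\psi_\omega(x,-1))$. Every bias is at most $\eta$. Comparing the two laws with $\E[Y|X]=\pm\sign(a_\omega-f_\omega)$ gives $P|a_\omega-f_\omega|\le\eta$. Under $P\otimes U$, flipping all labels preserves the law of the sample, so
\[
\E\sup_\omega\frac1n\sum_iY_ia_\omega(X_i)\le\eta .
\]

Under $P\otimes U$, build a word $\hat\omega$ from left to right. Let $\hat\omega_k(i)$ be the value of $Y\chi_{k,\hat\omega|(k-1)}(X)$ at the first sample point in the $i$-th $1$-cell of $\X_k$, or a fresh fair sign if this cell is empty. Then $\hat\omega$ is uniform and independent of the $X_i$. Given $\hat\omega$ and the $X_i$, these first points have $Y=\sign f_{\hat\omega}(X)$, and all other labels are fair.

Each $1$-cell has mass $4/n$, and it is non-empty with the same probability $\alpha\ge1-e^{-4}$. Since $P|f_\omega|=L$,
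\[
\eta\ge\E\,\frac1n\sum_iY_ia_{\hat\omega}(X_i)=\frac\alpha4\,\E\,P\big(a_{\hat\omega}\sign f_{\hat\omega}\big)\ge\frac\alpha4(L-\eta).
\]
As $\alpha/4>1/5$, this gives $\eta>L/6$.

\emph{Step 5: proof of (iv).} Let $\eta^2=1/(32A)$. Under $Q_\omega$, let $X\sim P'$ and $\E[Y|X]=h_\omega(X)$, where $h_\omega=-\eta\sign f'_\omega$. The word $\omega$ has risk $-\eta L$. Every word with a different first letter has risk at least $-\eta$.

Let $Q_*=P'\otimes U$. Choose a letter $a$ with which the learner's output begins with probability at most $2^{-d_1}$ under $Q_*^n$. Let $\bar Q$ be the uniform mixture of the laws $Q_\omega^n$ with $\omega_1=a$. If two independent such words $\omega,\sigma$ have a longest common prefix of length $N$, then $nP'(h_\omega h_\sigma)\le4\eta^2\sum_{k\le N+1}d_k\le d_N/4$. Hence
\[
1+\chi^2(\bar Q\|Q_*^n)=\E\big(1+P'(h_\omega h_\sigma)\big)^n\le e^{d_1/4}+\sum_{k\ge2}2^{-d_k}e^{d_k/4}\le2e^{d_1/4}.
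\]
By Cauchy--Schwarz, the output begins with $a$ with $\bar Q$-probability at most $(2e^{d_1/4}2^{-d_1})^{1/2}\le1/2$. So the expected excess risk is at least $\eta(L-1)/2$ under some $Q_\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logM}]
\emph{Step 1: the class.} Let $m=\lceil n^{4p/(p-1)}\rceil$ and $t=\lceil\sqrt n\rceil$. Let $q$ be a power of two with $m^t\le q<2m^t$. Since $q^t\ge m^n$, there is an injection $s\mapsto(c_1(s),\dots,c_t(s))$ from $[m]^n$ into $\mathbb F_q^t$. A \emph{curve of type $s$} is the graph $V\subset\mathbb F_q^2$ of a polynomial $c_0+\sum_{i=1}^tc_i(s)z^i$. The curves of each type partition the plane, and distinct curves share at most $t$ points.

Put $\X=\mathbb F_q^2\times[m]$, so that $\log|\X|\le C_p\sqrt n\log n$. For a curve $V$ of type $s$, let $B_V=V\times\{s_1,\dots,s_n\}$. The class $\F$ consists of the indicators of the sets $B_V$ and the functions $m^{1/p}\mathbf 1_{\{x\}}$, $x\in\X$. Condition \eqref{eq:moment} with $v=1$ says exactly that all atoms have mass at most $1/m$. Assumptions A1--A3 hold, with $P_0$ uniform.

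\emph{Step 2: truncation fails.} Suppose that a truncation estimator has worst-case expected error $\eta$, and let $\psi_V$ be its function for $B_V$. Draw $z\in\mathbb F_q^2$ and $s\in[m]^n$ uniformly. Given $z$, the points $(z,s_i)$ form an i.i.d.\ sample from the admissible law $P_z$ that is uniform on $\{z\}\times[m]$. Let $V$ be the curve of type $s$ through $z$. Since $P_z(B_V)\le n/m$, we have $\E P_n\psi_V\le\eta+n/m$.

Given $V$, the type $s$ is fixed and $z$ is uniform on $V$. Hence $\E[P_n\psi_V\mid V]=P^V\psi_V$, where $P^V$ is the product of the uniform law on $V$ and the empirical law of $s$. This law is admissible and $P^V(B_V)=1$, so $P^V\psi_V\ge1-\eta$. It follows that $\eta\ge(1-n/m)/2\ge3/8$.

\emph{Step 3: a good estimator.} List the curves that pass through at least $t+1$ distinct points of the plane observed in the first half of the sample. There are at most $n^{t+1}$ of them. For a listed curve, estimate $P(B_V)$ by its frequency in the second half. Estimate all other risks by zero. The functions $m^{1/p}\mathbf 1_{\{x\}}$ have risk at most $n^{-4}$, so only the curves matter.

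Put $\theta=\log n/\sqrt n$, and call $V$ \emph{heavy} if $P(B_V)>\theta$. The part of $B_V$ above any $t$ points of the plane has mass at most $tn/m\le n^{-2}$. In particular, two distinct sets $B_V$ intersect in mass at most $n^{-2}$. By Bonferroni's inequality there are fewer than $\lceil2\sqrt n\rceil$ heavy curves.

Until $t+1$ points of a heavy curve have been seen, each observation reveals a new one with probability at least $\theta-n^{-2}$. By Chernoff's inequality, all heavy curves are listed except with probability $e^{-c\sqrt n\log n}$. By Hoeffding's inequality, their frequencies have expected maximal error at most $C\sqrt{\log n/n}$.

For a listed curve that is not heavy, the number $N_V$ of points of the second half in $B_V$ satisfies $\E e^{N_V}\le e^{2n\theta}$. Over these curves,
\[
\E\max_VN_V\le(t+1)\log n+2n\theta\le Cn\theta .
\]
An unlisted curve that is not heavy has error at most $\theta$. The expected error of the estimator is therefore at most $C\theta$.
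\end{proof}

\end{document}
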